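# The Price of Descent in Generalized Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classic Majorization-Minimization (MM) never increases the objective, but it reads all $n$ components of a finite sum at every step. The SPI-MM algorithm of Zhang, Zhou, Yang and Feng replaces majorization by majorization in expectation, and lowers the cost of finding an $\epsilon$-stationary point from $O(n/\epsilon^2)$ to $O(n+\sqrt n/\epsilon^2)$. We determine how much of the descent property can survive such a speed-up.

Consider smooth non-convex finite sums, and randomized methods that evaluate components only at their iterates. Require that the objective not increase, in expectation given the past iterates, from any iterate that is not $\epsilon$-stationary. We prove that the optimal complexity is then $\Theta(n+n^{2/3}/\epsilon^2)$. The lower bound holds in every dimension, including one, and places no restriction on estimators, memory, sampling or step sizes. We also prove matching bounds for risk-sensitive descent, for methods that may probe a bounded distance from their iterates, and for descent that may fail with polynomially small probability. These bounds interpolate between the factors $n$, $n^{2/3}$ and $\sqrt n$.

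## 1 Introduction

We study the finite-sum problem

$$\min_{\theta\in\mathbb R^d}\ \Phi(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\tag{1}$$

where each $f_i$ is $L$-smooth and possibly non-convex, and the initial optimality gap is at most $\Delta$. The goal is a point $\hat\theta$ with $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\epsilon$. Throughout, $K=L\Delta/\epsilon^2$.

An MM algorithm [Lange *et al.*, 2000] minimizes a surrogate $g_t$ that lies above $\Phi$ and touches it at the current iterate. Its defining guarantee is

$$\Phi(\theta_{t+1})\le g_t(\theta_{t+1})\le g_t(\theta_t)=\Phi(\theta_t).\tag{2}$$

With quadratic surrogates it solves (1) in $O(nK)$ component evaluations.

[Zhang *et al.*, 2019] ask only that $\mathbb Eg_t(\theta)\ge\Phi(\theta)$ for each fixed $\theta$, and obtain the complexity $O(n+\sqrt nK)$ for their algorithm SPI-MM. Since $\theta_{t+1}$ depends on $g_t$, their condition does not yield (2) in expectation. Their descent lemma is accordingly weaker: it compares unconditional expectations at the ends of epochs of $\sqrt n$ steps.

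The rate cannot be improved in high dimension [Peng *et al.*, 2026]. In this work we ask whether the descent guarantee can. Is there a better surrogate for which (2) holds in conditional expectation at each step, at the same cost? For methods that evaluate components only at their iterates, the answer is no. Our contributions are as follows.

- For such methods, we find the optimal complexity under three descent requirements. Each is imposed at all iterates that are not $\epsilon$-stationary. For $n$ and $K$ above absolute constants, the results are:

| Requirement | Optimal complexity |
|---|---|
| Descent with probability one | $\Theta(nK)$ |
| Descent in conditional expectation | $\Theta(n+n^{2/3}K)$ |
| The same, except on runs of probability $\delta\le K^{-2}$ | $\Theta\big(n+K\min\{n^{2/3},\sqrt{n\log(1/\delta)}\}\big)$ |

- The first two rows are cases of one formula. Allow evaluations within distance $(p-1)\epsilon/L$ of the iterates, where $1\le p\le\sqrt n$. Require descent, with risk parameter $\lambda\in[0,\infty]$, when no $\epsilon$-stationary point is that close. The optimal complexity is
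$$\Theta\Big(n+K\min\big\{n/p,\ n^{2/3}(\lambda+1/p)^{1/3}\big\}\Big).$$
- Consequently, for $K\ge\sqrt n$, conditional descent is compatible with the rate of SPI-MM only if a method may look ahead by $\Omega(\sqrt n)$ steps of length $\epsilon/L$. In this sense, epochs of length $\sqrt n$ cannot be shortened.

The lower bounds are the main contribution. The matching algorithm combines known estimators.

## 2 Related Work

Incremental MM was developed by [Mairal, 2015], and [Parizi *et al.*, 2015] relaxed the touching condition. After SPI-MM, variance reduction was applied to MM by [Phan *et al.*, 2024] and to difference-of-convex algorithms by [Nguyen *et al.*, 2025]. These works concern convergence guarantees for particular algorithms.

For smooth sums, SVRG attains $O(n+n^{2/3}K)$ [Reddi *et al.*, 2016; Allen-Zhu and Hazan, 2016]. The recursive estimator of SARAH [Nguyen *et al.*, 2017] leads to $O(n+\sqrt nK)$ in SPIDER [Fang *et al.*, 2018]. Our algorithm nests these two estimators, an idea related to [Zhou *et al.*, 2020].

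Lower bounds of order $\sqrt nK$ were proved under mean-square smoothness by [Fang *et al.*, 2018; Zhou and Gu, 2019]. The closest work to ours is [Peng *et al.*, 2026], which proves $\Omega(n+\sqrt nK)$ for individually smooth components and all randomized methods, in high dimension. We share its device of hiding a signal in a slightly unbalanced table of signs.

Our source of hardness is different. In dimension one, an unrestricted method finds a stationary point with logarithmically many evaluations of $\Phi$ and $\Phi'$ [Chewi *et al.*, 2023]. In our instance the method must repeatedly establish that moving forward is not an ascent. This gives bounds above the unrestricted optimum, by a factor $n^{1/6}$ for conditional descent.

Conditional descent inequalities are a standard tool in stochastic optimization [Robbins and Siegmund, 1971; Berahas *et al.*, 2026]. They are often enforced through the norm condition on the gradient error [Byrd *et al.*, 2012]. We know of no earlier result that determines the cost of the descent property itself for finite sums.

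## 3 Descent Methods and Their Complexity

Section 3.1 defines the model and Section 3.2 relates it to MM. Section 3.3 gives the algorithm, Section 3.4 states the results, and Section 3.5 outlines the lower bound.

### 3.1 Preliminaries

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.*

We call such instances *admissible*. This is the setting of [Zhang *et al.*, 2019] without a regularizer. An incremental first-order oracle (IFO) call at $(i,y)$ returns $(f_i(y),\nabla f_i(y))$. A point $\theta$ is $\epsilon$-stationary if $\|\nabla\Phi(\theta)\|\le\epsilon$.

**Definition 1** (Method with horizon $p$). *The method knows $n,d,L,\Delta,\epsilon$ and starts at $\theta_0=0$. In iteration $t$ it makes finitely many IFO calls, possibly none, each within distance $(p-1)\epsilon/L$ of one of $\theta_0,\dots,\theta_t$. It then either chooses any $\theta_{t+1}\in\mathbb R^d$, or halts and outputs any $\hat\theta\in\mathbb R^d$. All choices are measurable functions of a random seed and the earlier answers. After halting, the iterates stay constant.*

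A method *solves* (1) if, on every admissible instance, it halts almost surely and $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\epsilon$. Its *cost* is its worst-case expected number of calls.

Let $\mathcal F_t=\sigma(\theta_0,\dots,\theta_t)$. Call $\theta_t$ *active* if no $\epsilon$-stationary point lies within distance $(p-1)\epsilon/L$ of it. For $p=1$, calls are made only at iterates, and active means $\|\nabla\Phi(\theta_t)\|>\epsilon$.

**Definition 2** ($\lambda$-descent). *Let $\xi_t=(L/\epsilon^2)(\Phi(\theta_{t+1})-\Phi(\theta_t))$. A method has $\lambda$-descent if, for every admissible instance and every $t$, almost surely on the event that $\theta_t$ is active,*

$$\begin{cases}\mathbb E[\xi_t\mid\mathcal F_t]\le0,&\lambda=0,\\ \mathbb E[e^{\lambda\xi_t}\mid\mathcal F_t]\le1,&0<\lambda<\infty,\\ \xi_t\le0,&\lambda=\infty.\end{cases}$$

By Jensen's inequality, the requirement becomes stronger as $\lambda$ grows. For $0<\lambda<\infty$, it bounds by $e^{-\lambda u}$ the probability that $\Phi$ rises $u\epsilon^2/L$ above its current value while the iterates remain active.

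We condition only on the iterates. Descent given the full history of samples implies ours, so the lower bounds also cover that notion.

### 3.2 MM Algorithms as Descent Methods

Classic MM with quadratic surrogates has horizon 1 and $\infty$-descent. Two stochastic relaxations give $0$-descent.

*Majorization in expectation at the minimizer.* Suppose $g_t(\theta_t)=\Phi(\theta_t)$ and $\theta_{t+1}$ minimizes $g_t$. Then $\Phi(\theta_t)-\Phi(\theta_{t+1})\ge g_t(\theta_{t+1})-\Phi(\theta_{t+1})$. So $0$-descent holds if the right-hand side has non-negative conditional mean at active iterates.

*The norm condition.* Suppose $\theta_{t+1}=\theta_t-v_t/L$, where $v_t$ may be biased. Smoothness gives

$$2L\big(\Phi(\theta_{t+1})-\Phi(\theta_t)\big)\le\|v_t-\nabla\Phi(\theta_t)\|^2-\|\nabla\Phi(\theta_t)\|^2.$$

So $0$-descent holds if the conditional mean-square error of $v_t$ is at most $\|\nabla\Phi(\theta_t)\|^2$ at active iterates.

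SPI-MM with quadratic base surrogates has horizon 1. Some limit on the horizon is needed for descent to be a constraint at all. Otherwise any algorithm could be run inside a single iteration, and its result accepted only if it lowers $\Phi$.

### 3.3 An Optimal Descent Algorithm

Define

$$C=\min\Big\{\frac np,\ n^{2/3}\Big(\lambda+\frac1p\Big)^{1/3}\Big\},\qquad D=\max\Big\{1,\Big\lceil\Big(\frac{n}{p^2(1+\lambda p)}\Big)^{1/3}\Big\rceil\Big\}.\tag{3}$$

Then $C/2\le n/(pD)\le C$. Set $\alpha=\lambda p$ if $D\ge2$, and $\alpha=0$ if $D=1$. Let

$$\eta=\frac{\epsilon}{2L},\quad T=\Big\lceil\frac{4K}p\Big\rceil,\quad S_1=\lceil192(1+\alpha)p^2D^2\rceil,\quad S_2=\lceil192(1+\alpha)p\rceil.$$

Write $\mathcal D_S(y,y')$ for the average of $\nabla f_i(y)-\nabla f_i(y')$ over $S$ fresh, independent, uniform indices.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. If $D$ divides $t$, set $\tilde\theta=\theta_t$ and compute $\nabla\Phi(\tilde\theta)$.
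2. Set $y_0=\theta_t$ and $v_0=\nabla\Phi(\tilde\theta)+\mathcal D_{S_1}(y_0,\tilde\theta)$.
3. For $s=0,\dots,p-1$, set $v_s=v_{s-1}+\mathcal D_{S_2}(y_s,y_{s-1})$ if $s\ge1$, and then
$$y_{s+1}=\arg\min_{\|y-y_s\|\le\eta}\ \langle v_s,y-y_s\rangle+\tfrac L2\|y-y_s\|^2.$$
4. If $D=1$ and $p\ge2$, let $\theta_{t+1}$ be whichever of $y_p,\theta_t$ has the smaller value of $\Phi$. Otherwise let $\theta_{t+1}=y_p$.

**Output** a uniformly random one of the $Tp$ points $y_s$, $s<p$, generated during the run.

### 3.4 Complexity Guarantees

The first lemma controls the inner steps. Write $e_s=v_s-\nabla\Phi(y_s)$.

**Lemma 1.** *For any positive integers $p,D$ and any $\alpha\ge0$, the inner steps satisfy*

$$\Phi(y_{s+1})-\Phi(y_s)\le\eta\big(-\|\nabla\Phi(y_s)\|+2\|e_s\|+\epsilon/4\big).\tag{4}$$

*Conditionally on the full history before the outer iteration,*

$$\mathbb E\|e_s\|\le\epsilon/8,\qquad \mathbb Ee^{16(1+\alpha)\|e_s\|^2/\epsilon^2}\le2,\qquad \mathbb Ee^{\alpha\|e_s\|/\epsilon}\le e^{\alpha/4}.\tag{5}$$

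In Theorems 1 and 2, let $d\ge1$, $n\ge16$, $K\ge8$ and $\lambda\in[0,\infty]$, and let $p$ be an integer with $1\le p\le\sqrt n$. All implied constants are absolute.

**Theorem 1.** *Algorithm 1 has horizon $p$ and $\lambda$-descent, and solves (1) at cost $O(n+CK)$.*

**Theorem 2.** *Every method with horizon $p$ and $\lambda$-descent that solves (1) has cost $\Omega(n+CK)$.*

In particular, both relaxations of Section 3.2 cost $\Omega(n+n^{2/3}K)$ at horizon 1. At $p=\lfloor\sqrt n\rfloor$, Theorem 1 gives $O(n+\sqrt nK)$ for every $\lambda$.

Definition 2 also constrains very unlikely trajectories. The next theorem measures how much this matters.

**Theorem 3.** *Let $d\ge1$, $n\ge10^9$, $K\ge8$ and $0<\delta\le K^{-2}$. Consider methods with horizon 1 that solve (1) and have the following property. On each admissible instance, with probability at least $1-\delta$, the inequality $\mathbb E[\xi_t\mid\mathcal F_t]\le0$ holds at all active iterates. The optimal cost of such methods is*

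$$\Theta\Big(n+K\min\big\{n^{2/3},\sqrt{n\log(1/\delta)}\big\}\Big).$$

### 3.5 Proof Roadmap

The hard objective is a descending staircase on the line with convex terraces. The terraces are grouped into blocks, and each component carries one hidden bit per block. A small imbalance among these bits tilts the terraces of the block upward.

A descent method must descend on every instance that agrees with the true one on the region it has reached (Lemma 2). Since a wall could stand just ahead, it cannot jump far, and it lands on many terraces (Lemma 3).

Convexity then forces it to leave most true terraces to the right, and forbids this on most tilted ones (Lemma 4). Its trajectory is therefore a test between a block and its tilted version, with error exponentially small in the number of terraces. Reading $n/8$ bits does not support so accurate a test (Lemma 5). Hence a constant fraction of the blocks cost $\Omega(n)$ calls each.

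## 4 Proofs

### 4.1 The Upper Bound

**Proof of Lemma 1.** By smoothness, $\Phi(y_{s+1})-\Phi(y_s)$ is at most the minimum in Step 3 plus $\eta\|e_s\|$. Bound that minimum by its value at a step of length $\eta$ along $-\nabla\Phi(y_s)$, in any direction if the gradient vanishes. This gives (4), since $L\eta/2=\epsilon/4$.

The error $e_s$ is a sum of martingale differences, one per sample. Since $\|y_0-\tilde\theta\|\le Dp\eta$, the first $S_1$ have norm at most $Dp\epsilon/S_1$. The others, at most $pS_2$ in number, have norm at most $\epsilon/S_2$. The squares of these bounds sum to at most $\nu^2=\epsilon^2/(96(1+\alpha))$. Hence $\mathbb E\|e_s\|\le\nu\le\epsilon/8$.

We use the following result [Pinelis, 1994, Theorem 3.5]. If a Hilbert-space martingale starts at zero and has increments bounded by constants $c_j$ with $\sum c_j^2\le\nu^2$, then its norm exceeds $u$ with probability at most $2e^{-u^2/(2\nu^2)}$. Therefore

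$$\mathbb Ee^{\|e_s\|^2/(6\nu^2)}\le1+\int_1^\infty2y^{-3}\,dy=2,$$

which is the second bound in (5).

Finally, $\|e_s\|/\epsilon\le1/8+2\|e_s\|^2/\epsilon^2$. Jensen's inequality gives $\mathbb Ee^{\alpha\|e_s\|/\epsilon}\le e^{\alpha/8}\,2^{\alpha/(8(1+\alpha))}\le e^{\alpha/4}$. ∎

**Proof of Theorem 1.** We have $\|y_s-\theta_t\|\le s\eta$. The point $y_p$ is queried within its iteration only if $p\ge2$, in which case $p\eta\le(p-1)\epsilon/L$. So the horizon is $p$.

*Descent.* If $D=1$, descent holds surely. This follows from Step 4 when $p\ge2$, and from $v_0=\nabla\Phi(\theta_t)$ when $p=1$.

If $D\ge2$, then $\lambda<\infty$. At an active iterate, (4) gives

$$\xi_t\le\sum_{s<p}\big(\|e_s\|/\epsilon-3/8\big).$$

By (5), this has negative mean given the full history. For $\lambda>0$, convexity and (5) give, under the same conditioning,

$$\mathbb Ee^{\lambda\xi_t}\le e^{-3\alpha/8}\,\frac1p\sum_{s<p}\mathbb Ee^{\alpha\|e_s\|/\epsilon}\le1.$$

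The tower property yields Definition 2.

*Accuracy.* In all cases $\Phi(\theta_{t+1})\le\Phi(y_p)$. Summing (4) gives $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\Delta/(Tp\eta)+\epsilon/2\le\epsilon$.

*Cost.* We have $(1+\alpha)p^2D^2\le8n/D$, by $p^2\le n$ if $D=1$ and by (3) otherwise. So Steps 2–4 use $O(n/D)$ calls. The total is $n\lceil T/D\rceil+O(Tn/D)=O(n+nK/(pD))$. ∎

### 4.2 The Hard Instances

**Reductions.** It suffices to treat $d=1$. Indeed, on instances that depend only on the first coordinate, projecting a method onto that coordinate preserves its horizon and accuracy. By the tower property it also preserves descent.

We may assume $\lambda<\infty$, because $\infty$-descent implies $n$-descent and both give $D=1$.

Every method that solves (1) costs at least $n/8$. To see this, take $I$ uniform in $\{1,\dots,n\}$ and

$$f_i^\pm(\theta)=L\theta^2/2\pm4n\epsilon\theta\,\mathbf 1\{i=I\}.$$

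Both instances are admissible since $K\ge8$, and the derivatives of their objectives differ by $8\epsilon$. With a common seed, the two runs agree until $I$ is called. Accuracy on both therefore forces a call to $I$ with probability at least $3/4$. The first $\lfloor n/2\rfloor$ calls find $I$ with probability at most $1/2$. So more than $n/2$ calls are made with probability at least $1/4$.

It remains to prove the bound $\Omega(nK/(pD))$.

**Units.** Put $\Lambda=10^8p$. Measure $\theta$ in units of $\Lambda\epsilon/L$ and function values in units of $\Lambda\epsilon^2/L$. In these units:

- admissible instances have $\Lambda$-smooth components and gap at most $K/\Lambda$;
- $\epsilon$-stationarity means $|\Phi'|\le1$;
- the radius $(p-1)\epsilon/L$ is less than 1;
- $\lambda\xi_t=\gamma(\Phi(\theta_{t+1})-\Phi(\theta_t))$, where $\gamma=\lambda\Lambda$.

Set

$$G=100D,\qquad m=\Big\lfloor\frac{K}{246000\,G\Lambda}\Big\rfloor,\qquad X=1200Gm,\qquad k=\Big\lceil\frac{n}{16pD}\Big\rceil.$$

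If $m=0$, then $nK/(pD)=O(n)$ and we are done. So assume $m\ge1$.

By (3), $pD\le p+(np)^{1/3}\le2\sqrt n\le n/2$. The construction and Lemmas 2–5 use no other property of $D$. This bound and $n\ge16$ give

$$k\le n/8,\qquad k/n\le1/(pD).\tag{6}$$

**The staircase.** Let $W$ be the 400-periodic function with

$$W(u)=\begin{cases}u^2/2,&|u|\le100,\\ 10^4-(u-200)^2/2,&100\le u\le300.\end{cases}$$

It is non-negative and 1-smooth. Put $F(x)=W(x)-104x$, so that $-204\le F'\le-4$.

Split $[0,X)$ into $m$ *blocks* of length $1200G$. For block $b$, let $\tau_b$ be the continuous function that vanishes outside the block, equals 1 on its middle third, and is affine on each outer third. Put $\omega_b(x)=\int_{-\infty}^x\tau_b$.

Let $n_0=\lfloor n/2\rfloor$. For a table $z\in\{0,1\}^{n\times m}$, define

$$f_i^z=F+\frac{104n}k\sum_b\Big(z_{ib}-\frac{n_0}n\Big)\omega_b.$$

The blocks are disjoint, so the smoothness constant of $f_i^z$ is at most $1+104n/(400Gk)\le2p$. We use two kinds of tables.

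- In a *balanced* table, every column has $n_0$ ones. The average of the components is $F$.
- In a *$b$-tilted* table, column $b$ has $n_0+k$ ones and the others have $n_0$. The average is $F_b=F+104\omega_b$.

**Cuts.** Let $0\le c\le X+400$ and $1\le M\le10^8$. The *cut* $[c,M]$ keeps each component $f$ on $(-\infty,c]$ and replaces it for $x>c$ by

$$f(c)+f'(c)(x-c)+\tfrac M2(x-c)^2.$$

Cutting commutes with averaging and gives $\Lambda$-smooth components. The average is decreasing on $(-\infty,0]$ and has slope at least $-204$ on $[0,c]$. Its gap is thus at most

$$204(X+400)+204^2/2\le205X\le K/\Lambda.$$

So every cut of a balanced or tilted table is admissible.

The *base run* of a table is the run on its cut $[X,1]$. All iterates below belong to base runs. Write $\psi_0(v)=v$, and $\psi_\gamma(v)=(e^{\gamma v}-1)/\gamma$ for $\gamma>0$.

**Lemma 2.** *Fix a table and $0<a\le X-1$. Let $V\ge0$ differ by a constant from the average of the cut $[a+1,M]$. Let $I\subset(-\infty,a)$ be an interval such that $|V'|>1$ at all points at distance less than 1 from $I$.*

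*Let $\sigma$ be a stopping time of $(\mathcal F_t)$, and let $\sigma'$ be the first $t\ge\sigma$ with $\theta_t\notin I$. On the event $\{\sigma<\infty,\ \theta_0,\dots,\theta_\sigma<a\}$, for $\psi\in\{\psi_0,\psi_\gamma\}$,*

$$\mathbb E\big[\psi(V(\theta_{\sigma'}))\mathbf 1\{\sigma'<\infty\}\mid\mathcal F_\sigma\big]\le\psi(V(\theta_\sigma)).$$

*Proof.* Run the method on the base instance and on the cut $[a+1,M]$ with the same seed. While $\theta_0,\dots,\theta_t<a$, all calls are below $a+1$, where the instances agree. On this event the joint law of $(\theta_0,\dots,\theta_{t+1})$ is therefore the same for both runs.

For $\sigma\le t<\sigma'$, the point $\theta_t$ is active for the cut. The descent inequality for the cut thus holds along the base run, with parameter $\gamma$ and hence also with parameter 0. So $\psi(V(\theta_{(\sigma+s)\wedge\sigma'}))$, $s\ge0$, is a non-negative supermartingale. Apply Fatou's lemma. ∎

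### 4.3 The Lower Bound

For $0\le j<3Gm$, define

$$a_j=400j+50,\qquad I_j=(400j+2,\ 400j+99),\qquad \sigma_j=\inf\{t:\theta_t\ge a_j\},$$

and put $\sigma_{-1}=0$. Call $j$ *central* if $[400j,400j+400)$ lies in the middle third of a block. Each block has $G$ central indices.

Let $E_j$ be the event that $\sigma_j<\infty$ and $\theta_{\sigma_j}\le a_j+2$. On $E_j$, let $\sigma_j'$ be the first exit time from $I_j$ after $\sigma_j$. Let $A_j\subset E_j$ be the event that this exit occurs and is to the right. Note that $\sigma_j'\le\sigma_{j+1}$ on $E_j$.

**Lemma 3.** *For every balanced table, $\sum_{j\text{ central}}\mathbb P(E_j)\ge0.49\,Gm$.*

*Proof.* Compare the cuts $[X,1]$ and $[X+400,1]$. Their objectives have slope at least 4 in absolute value outside $(X+100,X+108)$ and $(X+500,X+508)$, respectively. So the two absolute slopes sum to at least 4 everywhere.

If no iterate reaches $X-1$, the two runs give the same output. By accuracy, this has probability at most $1/2$. Thus all $\sigma_j$ are finite with probability at least $1/2$.

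Next we bound overshoots. Let $Y_j=(\theta_{\sigma_j}-a_j-1)_+$ if $\sigma_{j-1}<\sigma_j<\infty$, and $Y_j=0$ otherwise. Let $U$ be the average of the cut $[a_j+1,10^8]$, and put $V=U-F(a_j+1)+102$. With $y=(x-a_j-1)_+$,

$$V(x)\ge102-204y+5\cdot10^7y^2\ge(5\cdot10^7-102)\,y^2.$$

On $\{\sigma_{j-1}<\sigma_j\}$ we have $\theta_{\sigma_{j-1}}\in[a_j-400,a_j)$, and so $V(\theta_{\sigma_{j-1}})\le204\cdot401+102=81906$. Lemma 2, with $a=a_j$, $I=(-\infty,a_j)$, $\sigma=\sigma_{j-1}$ and $\psi_0$, gives $\mathbb EY_j^2\le1/600$.

Call $j'$ *skipped* if $\sigma_{j'}<\infty$ but $E_{j'}$ fails. Charge it to the least $j$ with $\sigma_j=\sigma_{j'}$. Then $Y_j>1+400(j'-j)$, so at most $Y_j^2$ indices are charged to $j$. The expected number of skipped indices is therefore at most $3Gm/600$. The sum in the lemma is at least $(0.5-0.005)Gm$. ∎

Put $\beta=1+\gamma$, and define the score of block $b$ by

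$$Z_b=\sum_{j\text{ central in }b}\big(\beta\mathbf 1_{A_j}-0.6\cdot\mathbf 1_{E_j}\big).$$

Note that $Z_b\le\beta G$.

**Lemma 4.** *For a balanced table, $\sum_b\mathbb EZ_b\ge\beta(0.049\,Gm-1)$. For a $b$-tilted table, $\mathbb Ee^{Z_b}\le1$.*

*Proof.* In both parts we apply Lemma 2 on $E_j$, with $a=400j+99$, $M=1$, $I=I_j$ and $\sigma=\sigma_j$. Write $u=x-400j$. The starting point has $u\in[50,52]$, and points at distance less than 1 from $I_j$ have $u\in(1,100)$.

*Balanced tables.* Up to a constant, the average of the cut is a function $V$ that equals $(104-u)^2/2$ for $u\ge0$ and is decreasing for $u\le104$. Thus $V\ge0$, and $|V'|>4$ for $u\in(1,100)$.

We start with $V\le54^2/2$, while an exit to the left has $V\ge102^2/2$. Such an exit has conditional probability at most $(54/102)^2<0.3$.

The intervals $I_j$ are disjoint, so the iterates stay forever in at most one of them. Summing over central $j$ gives

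$$\sum\mathbb P(A_j)\ge0.7\sum\mathbb P(E_j)-1.$$

Since $\beta\ge1$, we get $\sum_b\mathbb EZ_b\ge\beta\big(0.1\sum\mathbb P(E_j)-1\big)$. Lemma 3 gives the first claim.

*Tilted tables.* Let $j$ be central in block $b$, and let $V$ be the average of the cut minus $F_b(400j)$. For $u\ge0$ we have $V=u^2/2$, so $V'>1$ for $u\in(1,100)$. For $u<0$, the inequality $F_b'\le W'$ gives $V(x)\ge W(x)-W(400j)\ge0$.

We start with $V\le v=52^2/2$, while an exit to the right has $V\ge v'=99^2/2$. Hence, on $E_j$,

$$\mathbb P(A_j\mid\mathcal F_{\sigma_j})\le\frac{\psi_\gamma(v)}{\psi_\gamma(v')}\le\frac v{v'}\,e^{-\gamma(v'-v)/2}\le0.3\,e^{-\gamma}.$$

For $\gamma>0$, the middle inequality holds because $\psi_\gamma(v)=2e^{\gamma v/2}\sinh(\gamma v/2)/\gamma$ and $\sinh(x)/x$ increases for $x>0$. For $\gamma=0$ it is an equality.

Consider the $j$-th factor of $e^{Z_b}$. On $E_j$, its mean given $\mathcal F_{\sigma_j}$ is at most $e^{-0.6}(1+0.3e)<1$. Off $E_j$ it equals 1. It is also $\mathcal F_{\sigma_{j+1}}$-measurable. Successive conditioning gives $\mathbb Ee^{Z_b}\le1$. ∎

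Now let $P$ be the law of the seed together with an independent uniform balanced table. Define $Q_b$ in the same way with a uniform $b$-tilted table. Stop the base run at the first of three events:

1. an iterate reaches or passes the right end of the middle third of block $b$;
2. the method halts;
3. the method is about to make call number $\lfloor n/8\rfloor+1$ inside block $b$.

Let $H_b$ be the event that the run is stopped for one of the first two reasons.

**Lemma 5.** *For every $r>0$,*

$$\mathbb E_PZ_b\le\frac1r\Big[\frac n{(pD)^2}+\log\big(1+\mathbb E_{Q_b}e^{rZ_b}\big)\Big]+\beta G\,P(H_b^c).$$

*Proof.* Each call of the stopped run lies to the left of block $b$ or inside it. In the first case its answer does not depend on column $b$. In the second it depends on that column only through the entry $z_{ib}$ of the called component.

List the entries of column $b$ in the order in which they are first read. Pad the list to length $\lfloor n/8\rfloor$ with unread entries, in index order. Let the *record* consist of the seed, the other columns and this list. It determines the stopped run, and hence $Z_b\mathbf 1_{H_b}$.

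The seed and the other columns have the same law under $P$ and $Q_b$. Given them, exchangeability shows that the list is a sample without replacement from $n$ bits. These contain $n_0$ ones under $P$ and $n_0+k$ under $Q_b$.

After any $s<n/8$ draws, let $\pi$ and $\pi'$ be the respective probabilities that the next bit is one. Then $\pi'-\pi=k/(n-s)\le8k/(7n)$, and (6) gives $3/8\le\pi'\le3/4$. The Kullback–Leibler divergence of this draw is at most

$$\frac{(\pi'-\pi)^2}{\pi'(1-\pi')}\le7\Big(\frac kn\Big)^2.$$

By the chain rule and (6), the divergence between the two laws of the record is at most $n/(pD)^2$.

Apply the Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ to these two laws, with $g=rZ_b\mathbf 1_{H_b}$. Then use $e^g\le1+e^{rZ_b}$ and $Z_b\le\beta G$. ∎

**Proof of Theorem 2.** By (3), $n/(pD)^2\le(1+\lambda p)D\le\beta G/100$. Sum Lemma 5 with $r=1$ over the blocks and use Lemma 4:

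$$\beta(0.049\,Gm-1)\le m\Big(\frac{\beta G}{100}+\log2\Big)+\beta G\sum_bP(H_b^c).$$

Since $G\ge100$ and $\beta\ge1$, it follows that $\sum_bP(H_b^c)\ge m/50$.

On $H_b^c$, the method makes more than $n/8$ calls in block $b$. The blocks are disjoint, so its expected number of calls under $P$ is at least

$$\frac{mn}{400}=\Omega\Big(\frac{nK}{pD}\Big).$$

Some balanced table attains at least this average. Together with the bound $n/8$, this proves the theorem. ∎

### 4.4 Descent with a Failure Probability

**Proof of Theorem 3.** Let $\ell=\min\{\log(1/\delta),n^{1/3}\}$. The claimed cost is $\Theta(n+K\sqrt{n\ell})$.

*Upper bound.* If $\ell=n^{1/3}$, use Theorem 1 with $p=1$ and $\lambda=0$.

Otherwise, run Algorithm 1 with $D=1$, $\alpha=\ell$ and inner length $\lceil\sqrt{n/\ell}\rceil$. Omit the comparison in Step 4, count every inner point as an iterate, and stop after $\lceil4K\rceil$ inner steps. Output the starting point of a uniformly random step. This is a clipped form of SPIDER, and it has horizon 1.

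Each outer loop costs $O(n)$, so the total is $O(n+K\sqrt{n\ell})$. Accuracy follows from Lemma 1 as before.

By (4), conditional descent holds at an active iterate whenever $\mathbb E[\|e\|\mid\mathcal F_t]\le3\epsilon/8$, where $e$ is the current error. By Jensen's inequality, (5) and Markov's inequality, this fails with probability at most $2e^{-9(1+\ell)/4}\le\delta^2$. A union bound gives $\lceil4K\rceil\delta^2\le\delta$.

*Lower bound.* If $\ell<1000$, then $K<e^{500}$ and the bound $n/8$ suffices. Otherwise use the construction of Section 4.2 with

$$p=1,\qquad\lambda=0,\qquad D=\lceil20\sqrt{n/\ell}\rceil\le n/2.$$

Again we may assume $m\ge1$. If $d>1$, place the instances on the first coordinate and keep the filtration of the full iterates. The arguments above then apply to the first coordinate without change.

Fix a table. Lemmas 3 and 4 invoke Lemma 2 for at most $6Gm$ cuts $[a+1,M]$. Let $\zeta$ be the first time $t$ at which, for one of these cuts, $\theta_0,\dots,\theta_t<a$, the point $\theta_t$ is active, and that cut's descent inequality fails at this history.

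This is a stopping time. By the coupling in Lemma 2, each cut contributes probability at most $\delta$, so

$$\mathbb P(\zeta<\infty)\le6Gm\delta\le10^{-12}K\delta\le10^{-12}\sqrt\delta.$$

The frozen sequence $\theta_{t\wedge\zeta}$ satisfies Lemma 2 for all these cuts. For a balanced table, it reaches $X-1$ with probability at least $1/2-10^{-12}$. This loss is within the slack in the proof of Lemma 3. So Lemmas 3 and 4 hold for the frozen sequence.

Freezing changes each score by at most $2G$, and only when $\zeta<\infty$. Set $r=\ell/(2G)$, which is at most 1 because $\ell\le n^{1/3}\le D$. Using Jensen's inequality for the frozen scores, the original scores satisfy

$$\sum_b\mathbb E_PZ_b\ge0.048\,Gm-1,\qquad \mathbb E_{Q_b}e^{rZ_b}\le1+\sqrt\delta\,e^{\ell/2}\le2.$$

Lemma 5 does not use descent, so it still applies. Its first term is at most

$$\frac{2G}{\ell}\Big(\frac\ell{400}+\log3\Big)\le\frac G{100}.$$

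Hence $\sum_bP(H_b^c)\ge m/50$ again. The cost is at least $mn/400=\Omega(K\sqrt{n\ell})$. Together with the bound $n/8$, this completes the proof. ∎

## 5 Conclusions

Relaxing majorization to hold in expectation saves a factor $\sqrt n$ over classic MM. For methods that evaluate components only at their iterates, a factor of order $n^{1/3}$ is available while keeping descent in conditional expectation, and no more. The remaining factor $n^{1/6}$ requires giving up that property or looking ahead.

Our constants are not optimized, and our upper bounds cover only smooth objectives. The lower bound uses descent at every active iterate, including those that follow an earlier visit to a stationary point. Whether the same bounds hold when descent is required only until the first such visit remains open.

## References

[Allen-Zhu and Hazan, 2016] Z. Allen-Zhu and E. Hazan. Variance reduction for faster non-convex optimization. In *ICML*, 2016.

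[Berahas *et al.*, 2026] A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[Byrd *et al.*, 2012] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134, 2012.

[Chewi *et al.*, 2023] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In *ALT*, 2023.

[Fang *et al.*, 2018] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

[Lange *et al.*, 2000] K. Lange, D. R. Hunter, and I. Yang. Optimization transfer using surrogate objective functions. *Journal of Computational and Graphical Statistics*, 9(1), 2000.

[Mairal, 2015] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2), 2015.

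[Nguyen *et al.*, 2017] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

[Nguyen *et al.*, 2025] A. D. Nguyen, A. Yurtsever, S. Sra, and K.-C. Toh. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657, 2025.

[Parizi *et al.*, 2015] S. N. Parizi, K. He, S. Sclaroff, and P. Felzenszwalb. Generalized majorization-minimization. arXiv:1506.07613, 2015.

[Peng *et al.*, 2026] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[Phan *et al.*, 2024] D. N. Phan, S. Bartz, N. Guha, and H. M. Phan. Stochastic variance-reduced majorization-minimization algorithms. *SIAM Journal on Mathematics of Data Science*, 2024.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

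[Reddi *et al.*, 2016] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. Stochastic variance reduction for nonconvex optimization. In *ICML*, 2016.

[Robbins and Siegmund, 1971] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[Zhang *et al.*, 2019] H. Zhang, P. Zhou, Y. Yang, and J. Feng. Generalized majorization-minimization for non-convex optimization. In *IJCAI*, 2019.

[Zhou and Gu, 2019] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. In *ICML*, 2019.

[Zhou *et al.*, 2020] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *Journal of Machine Learning Research*, 21, 2020.
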